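# CUTTING PLANE ALGORITHMS THAT DROP SLACK CUTS AND SUPERREFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cutting plane algorithm minimizes a continuous convex cost over a weakly compact convex set, subject to a Lipschitz convex constraint. It may discard its slack cuts if the cost is uniformly convex. We ask whether some other cost can serve in a space which has no uniformly convex one. It is shown that a reflexive Banach space has a cost for which the algorithm with deletion solves all such problems if and only if the space is superreflexive. The answer is unchanged if each deletion is postponed by an arbitrary finite number of iterations fixed in advance. When all cuts are kept, by contrast, every reflexive space has a suitable cost, and a norm is suitable exactly when it has the Kadec–Klee property. Two examples are worked out.

## 1. INTRODUCTION AND SUMMARY

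Kapur and Van Slyke [10] study the cutting plane algorithm of Cheney–Goldstein [2] and Kelley [11] in an arbitrary Banach space. They prove convergence when all cuts are kept and the subgradients lie in a compact set. They allow slack cuts to be dropped when the cost is uniformly convex, and for this bounded subgradients are enough. The second result hides a condition on the space. By later work of James [9] and Enflo [7], only a superreflexive space has a continuous cost which is uniformly convex on a ball. Is this restriction due to the proof or to the algorithm? We show that it is due to the algorithm.

The first part of the paper, Sections 2 and 3, describes the algorithm and treats the case where no cut is dropped. Theorem 3.1 determines which costs with at most one unconstrained minimizer give convergence for all Lipschitz constraints. Its sufficiency half is a standard use of the Kadec–Klee property; compare [6] for greedy algorithms. The necessity half appears to be new.

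The second part, Sections 4 and 5, contains the main result. Theorem 4.1 says that a symmetric weakly compact convex set admits a cost which makes deletion safe in all problems posed inside it only if it admits a uniformly convex cost. In the counterexamples the Slater condition holds and every subproblem has a unique solution, yet the costs of the iterates stay bounded away from the optimal value. Section 6 gives examples.

The earlier results known to us are sufficient conditions. They include those of Levitin and Polyak [13] and Topkis [16], the general theorem of Combettes [4] for uniformly convex costs in reflexive spaces, and the finite dimensional limited memory method of Zhou, Gupta and Udell [18]. We know of no earlier converse. One ingredient of our proof is classical: a bounded convex function is nearly flat somewhere on a long martingale [7, 9, 14]. The new step is to travel from one flat place to the next at summable cost, while every cut remains deep. Sequences which move into a half space through the current point also occur in the games of Deville and Matheron [5], where the half spaces need not come from a cost.

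Numbering restarts in each section. Thus Theorem 4.1 is Theorem 1 of Section 4.

## 2. THE CUTTING PLANE ALGORITHM WITH DELETION OF CUTS

Let $\mathcal U$ be a real Banach space. A *cost* is a continuous convex functional $c:\mathcal U\to\mathbb R$. A *problem* for $c$ has the form

$$\text{(1)}\qquad \begin{array}{ll}\text{Minimize}& c(u)\\ \text{Subject to}& g(u)\le 0,\quad u\in S,\end{array}$$

where $S$ is convex and weakly compact, $g$ is convex and Lipschitz on $\mathcal U$, and the constraints are consistent. Let $\hat z$ be the optimal value. The algorithm depends on a sequence of *delays* $m_1,m_2,\ldots$ taken from $\{1,2,\ldots,\infty\}$.

**Step 0:** Let $u^1$ minimize $c$ on $S$. Put $L=\emptyset$ and $k=1$.

**Step 1:** Stop if $g(u^k)\le0$. Otherwise pick $g_k^*\in\partial g(u^k)$, form the cut

$$\ell_k(u)=g(u^k)+\langle g_k^*,u-u^k\rangle,$$

and put $k$ into $L$.

**Step 2:** Let $u^{k+1}$ minimize $c$ over the $u\in S$ with $\ell_i(u)\le0$ for all $i\in L$. Remove from $L$ each $i$ whose cut has now been slack, that is $\ell_i(u^j)<0$, at $m_i$ consecutive iterates $u^j$ with $j>i$. Increase $k$ by one and repeat from Step 1.

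The two algorithms of [10, Section 3] are the cases $m_i\equiv\infty$ and $m_i\equiv1$. Feasible points satisfy all cuts, so $c(u^k)\le\hat z$. If $G$ is a Lipschitz constant for $g$, then

$$\text{(2)}\qquad \ell_k(u)\le0\quad\text{implies}\quad g(u^k)\le G\|u-u^k\|.$$

**Definition:**

The algorithm *solves* (1) if every run either stops or has only optimal points as weak limits of subsequences. It *stalls* on (1) if $g<0$ somewhere on $S$, there is exactly one run, this run is infinite, and

$$\inf_k g(u^k)>0,\qquad \sup_k c(u^k)<\hat z.$$

When the algorithm stalls, every weak cluster point has cost below $\hat z$ and is therefore infeasible. Both of our negative theorems rest on the following lemma, in which we put $m_0=\infty$.

**Lemma 1:**

Let the closed convex hull $S$ of $\bar u,u^1,u^2,\ldots$ be weakly compact. Suppose there are bounded sequences $u_i^*\in\mathcal U^*$ and $c_i^*\in\partial c(u^i)$ such that

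$$\text{(3a)}\qquad \langle u_i^*,u^j\rangle=\delta_{ij},\qquad \langle u_i^*,\bar u\rangle=0,$$

$$\text{(3b)}\qquad \eta_i=\inf\{\langle c_i^*,u^j-u^i\rangle \mid i<j\le i+m_{i-1}\}>0\quad\text{for each } i,$$

$$\text{(3c)}\qquad \eta=\inf_i\,\langle c_i^*,\bar u-u^i\rangle>0.$$

Then there is a $g$ for which the algorithm stalls on (1), with iterates $u^k$.

**Proof:**

Choose $0<\varepsilon_i<\min(\eta_i,\eta/2)$ and $\bar c^*\in\partial c(\bar u)$. Define the affine functions

$$\beta_i(u)=-\langle c_i^*,u-u^i\rangle+\varepsilon_i(1-\langle u_i^*,u\rangle)\quad(i\ge1),\qquad \beta_0(u)=-\eta/2-\langle\bar c^*,u-\bar u\rangle .$$

For $i\ge1$ we have $\beta_i(u^i)=0$, and $\beta_i(u^j)<0$ when $i<j\le i+m_{i-1}$. Also $\beta_i(\bar u)\le-\eta/2$ for all $i\ge0$.

The set $S$ is the convex hull of $u^i$ and a weakly compact convex set on which $u_i^*$ vanishes. Hence $0\le u_i^*\le1$ on $S$, and the value 1 is taken only at $u^i$. The subgradient inequality now gives

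$$\text{(4)}\qquad u\in S,\ \ \beta_i(u)\le0,\ \ u\ne u^i\quad\text{imply}\quad c(u)>c(u^i).$$

Take $\gamma>0$ so small that $|\gamma\beta_i|\le1/4$ on $S$ for all $i$, and put

$$\ell_0=\gamma\beta_0,\qquad \ell_k=u_k^*+\gamma\beta_{k+1}\quad(k\ge1),\qquad g=\sup_{k\ge0}\ell_k .$$

The $\ell_k$ have a common Lipschitz constant, so $g$ is convex and Lipschitz. Moreover $g(\bar u)\le-\gamma\eta/2$. At $u^k$ the function $\ell_k$ is at least $3/4$ and all the others are at most $1/4$. Thus $g=\ell_k$ near $u^k$, and $\ell_k$ is the only cut available there. A feasible point has $\beta_0\le0$ and hence cost at least $c(\bar u)-\eta/2$. By (3c), $c(u^k)\le c(\bar u)-\eta$.

It remains to identify the run. Since $\beta_1\le0$ on $S$, (4) shows that Step 0 gives $u^1$. Suppose the iterates so far are $u^1,\ldots,u^k$. Cut $i$ is tight at $u^{i+1}$ and slack at $u^j$ for $i+2\le j\le i+1+m_i$. So each cut $i$ in the next subproblem has $k+1\le i+1+m_i$, and $u^{k+1}$ satisfies it. Cut $k$ is present, and on $S$ it implies $\beta_{k+1}\le0$. By (4), $u^{k+1}$ is the unique minimizer. ||

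## 3. KEEPING ALL THE CUTS

In this section $m_i\equiv\infty$.

**Theorem 1:**

Let the cost $c$ have at most one minimizer over $\mathcal U$. The algorithm solves every problem for $c$ if and only if

$$\text{(1)}\qquad v^k\overset{w}{\to}v\ \text{ and }\ c(v^k)\to c(v)>\inf c\quad\text{imply}\quad \|v^k-v\|\to0 .$$

If (1) fails, the algorithm stalls on some problem.

**Proof:**

Assume (1) and let $u^{k_i}\overset{w}{\to}\hat u$. The point $\hat u$ lies in $S$ and satisfies all cuts, so $c(u^k)\le c(\hat u)$ for every $k$. Weak lower semi-continuity gives $c(u^{k_i})\to c(\hat u)\le\hat z$. If $c(\hat u)=\inf c$, all the $u^k$ equal $\hat u$, and otherwise (1) applies. In either case $u^{k_i}\to\hat u$ in norm. By (2.2), $g(u^{k_i})\to0$, and $\hat u$ is optimal.

Now let (1) fail. There are $v$ and $y_k\overset{w}{\to}0$ with $\inf\|y_k\|>0$ and $c(v+y_k)\to c(v)>\inf c$. Choose a unit vector $e$ and $t>0$ with $c(v-te)<c(v)$. Every $c^*\in\partial c(u)$ satisfies $t\langle c^*,e\rangle\ge c(u)-c(u-te)$. Hence on some ball of radius $r$ about $v$ all subgradients obey

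$$\|c^*\|\le\Lambda,\qquad \langle c^*,e\rangle\ge\kappa>0 .$$

By the Bessaga–Pełczyński selection principle [1] we may assume that $(y_k)$ is a basic sequence. After finitely many terms are discarded, its closed span meets the span of $v$ and $e$ only at 0. Its coordinate functionals then extend to a bounded sequence $y_k^*$ vanishing at $v$ and $e$.

Fix $0<s\le\kappa/(20\Lambda)$ with $s\sup\|y_k\|\le r/2$. Put

$$\rho_k=2^{-k-1}r,\qquad u^k=v+sy_k-\rho_ke,$$

and take $c_0^*\in\partial c(v)$ and $c_k^*\in\partial c(u^k)$. By selecting the $y_k$ one at a time, sufficiently far along the sequence, we arrange that

$$|c(v+y_k)-c(v)|+|\langle c_0^*,y_k\rangle|\le\Lambda\rho_k,\qquad |\langle c_i^*,y_k\rangle|\le\Lambda\rho_i\quad(1\le i<k).$$

The subgradient inequalities at $u^k$ and at $v$ give

$$(1-s)\langle c_k^*,y_k\rangle\le c(v+y_k)-c(u^k)\le2\Lambda\rho_k .$$

Therefore, for all $j>i$,

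$$\langle c_i^*,u^j-u^i\rangle\ge\kappa\rho_i/2-5s\Lambda\rho_i\ge\kappa\rho_i/4 .$$

This is (2.3b). Conditions (2.3a) and (2.3c) hold with $u_k^*=y_k^*/s$ and $\bar u=v+Re$, where $R>\Lambda r/\kappa$. Since $u^k\overset{w}{\to}v$, the closed convex hull is weakly compact by Krein's theorem. Lemma 2.1 applies. ||

**Corollary:**

(i) If $c$ is an equivalent norm, every problem is solved if and only if $c$ has the Kadec–Klee property (weak and norm convergence of sequences agree on its unit sphere).

(ii) If $c$ is linear and nonzero, every problem is solved if and only if $\mathcal U$ has the Schur property (weakly convergent sequences converge in norm).

(iii) For every weakly compact $W$ there is an equivalent norm for which every problem with $S\subset W$ is solved.

**Proof:**

Parts (i) and (ii) restate (1). By Troyanski [17], the closed span of a weakly compact set has an equivalent locally uniformly convex norm. Such a norm has the Kadec–Klee property, and it extends to an equivalent norm on $\mathcal U$. This gives (iii), since the sufficiency proof uses (1) only for sequences in $S$. ||

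## 4. DROPPING SLACK CUTS

Let $W$ be weakly compact, convex and symmetric about 0. A cost is *uniformly convex on* $W$ if for each $\varepsilon>0$ there is a $\delta>0$ such that

$$c\big(\tfrac12(u+v)\big)\le\tfrac12c(u)+\tfrac12c(v)-\delta\qquad\text{whenever } u,v\in W,\ \|u-v\|\ge\varepsilon .$$

**Definition:**

A *triangular system* in $W$ of length $N$ and constant $M$ consists of $x_1,\ldots,x_N\in W$ and functionals $f_1,\ldots,f_N$ of norm at most $M$ with

$$\text{(1)}\qquad \langle f_i,x_j\rangle=1\ \ (i\le j),\qquad \langle f_i,x_j\rangle=0\ \ (i>j).$$

The set $W$ is *super weakly compact* if for each $M$ the lengths of these systems are bounded.

This agrees with the usual definition. We need two known facts. The unit ball is super weakly compact exactly when $\mathcal U$ is superreflexive [9]. If $W$ is super weakly compact, then $\mathcal U$ has an equivalent norm whose square is uniformly convex on $W$. The latter is due to Enflo [7] for balls; for sets see Raja [15], Cheng et al. [3] and the account in [12].

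**Theorem 1:**

Fix any sequence of finite delays. The following are equivalent.

(i) There is a cost for which the algorithm solves every problem with $S\subset W$.

(ii) $W$ is super weakly compact.

(iii) There is a cost which is uniformly convex on $W$.

In particular, a reflexive space has a cost for which the algorithm solves every problem if and only if it is superreflexive.

**Theorem 2:**

Suppose $W$ is not super weakly compact. For every sequence of finite delays and every cost which is not constant on $W$, the algorithm stalls on some problem with $S\subset W$.

We prove Theorem 2 by means of three lemmas, and assume its hypotheses until it is proved. We shall find vectors $z_n$ such that, as long as $z_n$ is a summand of the current point, the cost is nearly constant in many independent directions. Each iterate is displaced in a direction of its own, which gives (2.3a). Meanwhile $z_{n-1}$ is slowly exchanged for $z_{n+1}$, which brings a new supply of directions.

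**Lemma 1:**

Let $W$ contain triangular systems of every length with constant $M$. Let $F\subset\mathcal U$ be a finite dimensional subspace and $\Phi:\mathcal U\to\mathbb R^d$ a continuous linear map. Then $W$ contains triangular systems of every length $N$ with constant $9M$ in which $\Phi x_j=0$ and $f_i|_F=0$ for all $i,j$.

**Proof:**

Let $\varepsilon>0$. In a sufficiently long system the pigeonhole principle gives indices $j_0<\cdots<j_{N+1}$ on which both $\Phi x_j$ and $f_j|_F$ vary by at most $\varepsilon$. The vectors $x_{j_p}-x_{j_0}\in2W$ and the functionals $f_{j_p}-f_{j_{N+1}}$, $p=1,\ldots,N$, again have the triangular matrix $T$ of (1).

The set $\Phi(W)$ is a neighborhood of 0 in its linear span. We can therefore move the vectors into $\ker\Phi$ by subtracting elements of $O(\varepsilon)W$. By the Hahn–Banach theorem we can make the functionals vanish on $F$ by subtracting functionals of norm at most $\varepsilon$. The matrix becomes $T+O(\varepsilon)$. As $T$ is invertible, it is restored by applying a matrix $I+O(\varepsilon)$ to the functionals.

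For small $\varepsilon$ the vectors lie in $3W$ and the functionals have norm at most $3M$. Divide the vectors by 3 and multiply the functionals by 3. ||

We next normalize the cost. By continuity, $c$ is nonconstant on a segment in $\alpha W$ for some $\alpha<1$. At some interior point $b$ of this segment it has a nonzero derivative along the segment. Adding a constant to $c$, or multiplying it by a positive number, does not change the algorithm. We may thus assume that $c(b)=0$ and that, for a short vector $e$, the points $b+\rho e$ with $|\rho|\le11$ lie in the segment and $c(b+\rho e)$ has slopes in $[4/3,5/3]$ there.

Let $V$ be a sufficiently small positive multiple of $W$, and put

$$\Omega=b+V+[-10,10]\,e\subset W .$$

Then the subgradients $c^*$ at points of $\Omega$ are bounded in norm and satisfy

$$\text{(2)}\qquad 1\le\langle c^*,e\rangle\le2,\qquad |\langle c^*,v\rangle|\le1\quad(v\in V).$$

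Indeed $c$ is Lipschitz near the compact segment, which gives the boundedness and the second estimate. The first follows from convexity and the continuity in $v$ of the increments of $c(b+v+\rho e)$ over $[-11,-10]$ and $[10,11]$. In particular $|c|\le21$ on $\Omega$. Write $Q=[-1,1]\times[-10,10]$.

**Lemma 2:**

Let integers $K_n\ge1$ and numbers $\varepsilon_n>0$ be given for $n\ge1$. There are vectors $z_n\in V/10$ and $h_{n,0},\ldots,h_{n,K_n}\in V/5$, and uniformly bounded functionals $h^*_{n,1},\ldots,h^*_{n,K_n}$, with the following properties. Put $z_0=0$, let $H_n$ be the convex hull of the $h_{n,l}$, and define

$$p_n(t,\rho)=b+(1-t)z_{n-1}+z_n+tz_{n+1}+\rho e .$$

(a) $h_{n,0}+\cdots+h_{n,K_n}=0$.

(b) $h^*_{n,l}$ equals 1 at $h_{n,l}$. It vanishes at $b$, at $e$, at every $z_{n'}$, and at every other $h_{n',l'}$ with $l'\ge1$.

(c) $c(p+h)\le c(p)+\varepsilon_n$ for all $p\in p_n(Q)$ and $h\in H_n$.

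**Proof:**

Let $Q_n$ be a finite $\varepsilon_n/4$-net of $Q$ for the distance $|t-t'|+2|\rho-\rho'|$. Choose integers

$$N_n\ge2^{n+3}\,42^2\,(K_n+1)\,|Q_n|/\varepsilon_n^2 .$$

Repeated use of Lemma 1, followed by scaling, gives for each $n$ a triangular system in $V/10$ of length $(K_n+1)^{N_n}$. The systems have a common constant, and the functionals of each vanish at $b$, at $e$, and on the vectors of all the others.

Consider the $n$th system. For an interval $I$ of indices let $x_I$ be the mean of the $x_j$ with $j\in I$. Let $f_I=f_{\min I}-f_{\max I+1}$, where a functional beyond the last is read as 0. Then $\langle f_I,x_j\rangle$ is 1 for $j\in I$ and 0 otherwise.

Let $I_0$ be the whole index set. Obtain $I_{s+1}$ by cutting $I_s$ into $K_n+1$ equal intervals and choosing one uniformly at random. Let $\nu$ be independent of these choices and uniform on $\{0,\ldots,N_n-1\}$. If $I^0,\ldots,I^{K_n}$ are the parts of $I_\nu$, put

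$$z_n=x_{I_\nu},\qquad h_{n,l}=x_{I^l}-z_n,\qquad h^*_{n,l}=f_{I^l}-f_{I^0}.$$

Do this independently for different $n$. Properties (a) and (b) hold for every outcome.

Fix $(t,\rho)\in Q_n$ and condition on $z_{n-1}$ and $z_{n+1}$. With $p=p_n(t,\rho)$, the point $y=p-z_n$ is then fixed. Since $x_{I_s}$ is a martingale, $X_s=21+c(y+x_{I_s})$ is a submartingale with values in $[0,42]$. Hence

$$E(X_{s+1}-X_s)^2=EX_{s+1}^2-EX_s^2-2E[X_s(X_{s+1}-X_s)]\le EX_{s+1}^2-EX_s^2 .$$

Summing over $s$ gives $E(X_{\nu+1}-X_\nu)^2\le42^2/N_n$, that is,

$$E\sum_l\big(c(p+h_{n,l})-c(p)\big)^2\le42^2(K_n+1)/N_n .$$

By Chebyshev's inequality, the probability that one of these differences exceeds $\varepsilon_n/2$ at some point of $Q_n$ is at most $2^{-n-1}$. So there is an outcome in which this happens for no $n$.

By (2), passing from a point of $Q$ to the nearest point of $Q_n$ changes each difference by at most $\varepsilon_n/2$. This proves (c) for the $h_{n,l}$, and convexity extends it to $H_n$. ||

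The next lemma supplies the path. Its constants must not depend on $\psi$, because they have to be known before Lemma 2 is applied.

**Lemma 3:**

For $0<\Delta\le1/2$ there are an integer $A$ and a number $0<\sigma\le\Delta/5$ with the following property. Let $\psi:Q\to\mathbb R$ be 1-Lipschitz in $t$, have slopes in $[1,2]$ in $\rho$, and satisfy $|\psi(t,0)|\le1$. Let $0\le\lambda\le1-2\Delta$. Then there are at most $A$ points $P_w=(t_w,\rho_w)$, with $0=t_0<\cdots<t_r=1$ and $|\rho_w|\le2$, such that

$$\psi(P_0)=\lambda,\qquad \psi(P_r)=\lambda+2\Delta,\qquad \psi(2P_w-P_{w+1})\le\psi(P_w)-\sigma\quad(w<r).$$

**Proof:**

Define $\gamma$ on $[0,1]$ by $\psi(t,\gamma(t))=\lambda+\Delta(1+t)$. Then $|\gamma|\le2$ and $\gamma$ is 2-Lipschitz. Put $\mu_0=\Delta/5$ and $J=\lceil32/\Delta\rceil$. We construct the points backwards from $t=1$ along the graph of $\gamma$.

Suppose the current point is $P=(t,\gamma(t))$ with $t>\mu_0$. The quotient $s(\mu)=(\gamma(t)-\gamma(t-\mu))/\mu$ lies in $[-2,2]$. By telescoping, one of the numbers $\mu=2^{-j}\mu_0$, $1\le j\le J$, satisfies $s(2\mu)-s(\mu)\le4/J$. Take $P'=(t-\mu,\gamma(t-\mu))$ as the predecessor of $P$. The point $2P'-P$ lies at most $8\mu/J$ above the graph of $\gamma$ at $t-2\mu$. Therefore

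$$\psi(2P'-P)\le\psi(P')-\Delta\mu+16\mu/J\le\psi(P')-\Delta\mu/2 .$$

After at most $2^J/\mu_0$ steps we reach a point $P_1$ with $0<t_1\le\mu_0$. Let $P_0=(0,\rho_0)$ have $\psi(P_0)=\lambda$. Since $\psi(P_1)\ge\lambda+\Delta$, we have $\rho_1-\rho_0\ge(\Delta-\mu_0)/2$. Consequently

$$\psi(2P_0-P_1)\le\lambda+\mu_0-(\Delta-\mu_0)/2=\lambda-\Delta/5 .$$

Thus $A=2+\lceil2^J/\mu_0\rceil$ and $\sigma=2^{-J-1}\mu_0\Delta$ will do. ||

**Proof of Theorem 2:**

We first fix the constants. Divide the positive integers into consecutive nonempty finite intervals $J_1,J_2,\ldots$, so long that

$$\text{(3)}\qquad i+m_{i-1}\le\max J_{w+1}\qquad\text{for all } i\in J_w,\ i\ge2 .$$

Let $\Delta_n=2^{-n}/3$ and $\lambda_n=1-2^{1-n}$, so that $\lambda_{n+1}=\lambda_n+3\Delta_n$. Let $A_n,\sigma_n$ be given by Lemma 3 for $\Delta_n$. Put

$$K_n=\max J_{A_1+\cdots+A_n},\qquad \tau_n=\sigma_n/(8K_n),$$

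and choose a decreasing sequence $\varepsilon_n>0$ with

$$\text{(4)}\qquad (1+K_n)\varepsilon_n<\tau_n/K_{n+1}.$$

Now apply Lemma 2. By (2), the function $\psi=c\circ p_n$ satisfies the hypotheses of Lemma 3. Apply that lemma with $\lambda_n$ and $\Delta_n$, and call the images of its points under $p_n$ *stage* $n$. List the points of all stages in order as $q_1,q_2,\ldots$. For $q_w$ in stage $n$,

$$\text{(5)}\qquad c(2q_w-q_{w+1})\le c(q_w)-\sigma_n .$$

Only the last point of a stage needs comment. In that case $q_w$ and $q_{w+1}$ lie on the line $p_n(1,\cdot)=p_{n+1}(0,\cdot)$, and their costs differ by $\Delta_n$. By (2), $q_{w+1}-q_w=\rho e$ with $\rho\ge\Delta_n/2$, and (5) follows.

If $i\in J_w$ and $q_w$ is in stage $n$, we say that $i$ is in stage $n$. Then $i\le K_n$, and we define

$$a_i=q_w+i\tau_ne,\qquad h_i=h_{n,i},\qquad u^i=a_i+\tfrac14h_i,\qquad u_i^*=4h^*_{n,i}.$$

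Each $u^i$ has the form $b+v+\rho e$ with $v\in V$ and $|\rho|\le3$.

Let $i\ge2$ be in stage $n$, and let $i<j\le i+m_{i-1}$. We claim that

$$\text{(6)}\qquad c(2a_i-a_j)\le c(a_i)-\tau_n .$$

If $i$ and $j$ lie in the same $J_w$, this is immediate from (2). Otherwise $i\in J_w$ and $j\in J_{w+1}$ by (3). Since $i\tau_n\le\sigma_n/8$, (2) and (5) give

$$c(2a_i-a_j)\le c(2q_w-q_{w+1})+\sigma_n/2\le c(q_w)-\sigma_n/2\le c(a_i)-\tau_n .$$

Let $j$ be in stage $n'$, which is $n$ or $n+1$. Put $\theta=1/K_{n+1}$ and $a=a_i-\theta(a_j-a_i)$. By (6) and convexity, $c(a)\le c(a_i)-\theta\tau_n$. The point $a$ belongs to both $p_n(Q)$ and $p_{n'}(Q)$, because $a_i$ and $a_j$ lie on the common line when $n'\ne n$.

By Lemma 2(a), $H_{n'}$ contains $0$ and $-h_j/K_{n'}$, and hence $-\theta h_j$. The point

$$u^i-\theta(u^j-u^i)=a+\tfrac{1+\theta}{4}\,h_i+\tfrac14(-\theta h_j)$$

is a convex combination of $a$, $a+h_i$ and $a-\theta h_j$. So Lemma 2(c) gives

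$$c\big(u^i-\theta(u^j-u^i)\big)\le c(a_i)-\theta\tau_n+\varepsilon_n .$$

Lemma 2(c) also gives $c(a_i-h_i/K_n)\le c(a_i)+\varepsilon_n$. By convexity along the line through $a_i$ in the direction $h_i$,

$$c(u^i)\ge c(a_i)-K_n\varepsilon_n .$$

For any $c_i^*\in\partial c(u^i)$, the last two inequalities and (4) yield

$$\theta\langle c_i^*,u^j-u^i\rangle\ge\theta\tau_n-(1+K_n)\varepsilon_n>0 .$$

There are finitely many $j$ for each $i\ge2$, so (2.3b) holds for these $i$.

Finally, move $u^1$ parallel to $e$ until its coefficient $\rho$ is $-10$, and put $\bar u=b+10e$. By (2),

$$\langle c_1^*,u^j-u^1\rangle\ge5\quad(j>1),\qquad \langle c_i^*,\bar u-u^i\rangle\ge6\quad(i\ge1).$$

This gives (2.3b) for $i=1$ and also (2.3c). Condition (2.3a) is Lemma 2(b). All the points lie in $\Omega\subset W$, so Lemma 2.1 completes the proof. ||

**Proof of Theorem 1:**

Suppose (ii) fails. Theorem 2 rules out every cost which is not constant on $W$. If $c$ is constant on $W$, take the problem which Theorem 2 provides for a linear cost not constant on $W$. Its run is also a possible run for $c$, and its weak cluster points are infeasible. Thus (i) implies (ii). The renorming theorem quoted above shows that (ii) implies (iii).

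That (iii) implies (i) is the argument of [16, 10], which we recall. The cuts removed when $u^k$ is found are slack there. By convexity, $u^k$ still minimizes $c$ on $S$ under the remaining cuts. These hold at $u^{k+1}$ as well, so

$$c(u^k)\le c(u^{k+1})\le\hat z,\qquad c(u^k)\le c\big(\tfrac12(u^k+u^{k+1})\big).$$

Uniform convexity forces $\|u^{k+1}-u^k\|\to0$, and (2.2) gives $g(u^k)\to0$. By weak lower semi-continuity every weak cluster point is optimal.

For the last assertion, necessity follows by taking $W$ to be the unit ball. For sufficiency use the square of a uniformly convex norm, which is uniformly convex on every ball. ||

## 5. MODIFICATIONS AND LIMITATIONS

The proof of Lemma 2.1 uses only two features of the deletion rule. The newest cut appears in the next subproblem, and cut $i$ is gone once $u^{i+1+m_i}$ has been found. Theorem 4.2 therefore also covers the rule which purges all slack cuts along a prescribed infinite sequence of iterations, however sparse. Nor does it help to retain the combination of the cuts given by their Lagrange multipliers. In our problems only the newest cut is tight, so this combination is a multiple of it.

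It does matter that the delays are fixed in advance. Rules which watch the constraint violation, in the spirit of Gonzaga and Polak [8], escape the theorem. Take the norm of part (iii) of the Corollary in Section 3. Purge the slack cuts only when $g(u^k)$ is at most half its value at the previous purge, counting $u^1$ as the first. An infinite run has infinitely many purges, since otherwise the proof of Theorem 3.1 would apply to its tail and give $g(u^{k_i})\to0$. Hence $g\to0$ along the purging iterates, and their weak cluster points are optimal.

In Theorem 4.2 both $S$ and $g$ depend on the cost and on the delays. We do not know whether one can take $S=W$. Theorem 4.1 asserts that a uniformly convex cost exists, and not that every successful cost is uniformly convex. Also, the subgradients in our problems are bounded but do not lie in a compact set. Nothing here conflicts with the treatment of pure state space constraints in [10].

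## 6. EXAMPLES

**Example 1:**

The cuts of [10, Section 4] integrate each constraint over the times at which it is violated. If they are applied to constraints on the control, compactness is lost, and the failure described in Section 3 occurs in a simple problem:

$$\begin{array}{ll}\text{Minimize}& C(u,v)=\int_0^1[(2t-1)u(t)+2v(t)]\,dt\\ \text{Subject to}& u(t)\le\tfrac12,\quad -u(t)\le\tfrac12,\quad v(t)\ge\tfrac12 .\end{array}$$

Here $S=\{(u,v)\mid |u|\le1,\ 0\le v\le1\}\subset L_2^2[0,1]$, and $g$ is the integral of the sum of the three violations. The optimal value is $3/4$.

Let $r_k(t)=\operatorname{sign}\sin(2^k\pi t)$, so that $1-2t=\sum_{i\ge1}2^{-i}r_i$ almost everywhere. The cut at $(r_i,0)$ is $\int r_iu\le\int v$. The function $w_k=\sum_{i\ge k}2^{-i}r_i$ has the sign of $r_k$ almost everywhere. Under the first $k-1$ cuts we therefore have

$$C(u,v)\ge-\int w_ku+\int v\ge-2^{-k},$$

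with equality only at $(r_k,0)$. This point satisfies those cuts by orthogonality. With all cuts kept, the iterates are thus $(r_k,0)$. Each has $g=1$, their costs tend to 0, and they converge weakly to the infeasible control $(0,0)$.

**Example 2:**

Let $\mathcal U$ be the $\ell_2$ sum of the spaces $\ell_\infty^n$, $n=1,2,\ldots$. It is reflexive. If $v^k\overset{w}{\to}v$, then each block converges, and $\|v^k\|^2-\|v^k-v\|^2\to\|v\|^2$. So the norm has the Kadec–Klee property, and with all cuts kept the algorithm solves every minimum norm problem.

In the $n$th block, the vectors $(1,\ldots,1,0,\ldots,0)$ and the coordinate functionals form a triangular system of length $n$ and constant 1. By Theorem 4.2, any sequence of finite delays makes the algorithm stall on some minimum norm problem, and no other cost gives convergence on all problems. Since this space embeds isometrically in $C[0,T]$ and in $L_\infty[0,T]$, no cost on either of those spaces does so either.

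## REFERENCES

[1] Albiac, F. and N.J. Kalton, TOPICS IN BANACH SPACE THEORY, Springer, (2006).

[2] Cheney, E.W. and A.A. Goldstein, "Newton's Method for Convex Programming and Tchebycheff Approximation," Numerische Mathematik, Vol. 1, (1959).

[3] Cheng, L., Q. Cheng, B. Wang and W. Zhang, "On Super-Weakly Compact Sets and Uniformly Convexifiable Sets," Studia Math., Vol. 199, (2010).

[4] Combettes, P.L., "Strong Convergence of Block-Iterative Outer Approximation Methods for Convex Optimization," SIAM J. Control Optim., Vol. 38, (2000).

[5] Deville, R. and É. Matheron, "Infinite Games, Banach Space Geometry and the Eikonal Equation," Proc. London Math. Soc., Vol. 95, (2007).

[6] Dilworth, S.J., D. Kutzarova and V.N. Temlyakov, "Convergence of Some Greedy Algorithms in Banach Spaces," J. Fourier Anal. Appl., Vol. 8, (2002).

[7] Enflo, P., "Banach Spaces Which Can Be Given an Equivalent Uniformly Convex Norm," Israel J. Math., Vol. 13, (1972).

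[8] Gonzaga, C. and E. Polak, "On Constraint Dropping Schemes and Optimality Functions for a Class of Outer Approximations Algorithms," SIAM J. Control Optim., Vol. 17, (1979).

[9] James, R.C., "Some Self-Dual Properties of Normed Linear Spaces," Annals of Mathematics Studies, No. 69, (1972).

[10] Kapur, K.C. and R.M. Van Slyke, "Cutting Plane Algorithms and State Space Constrained Linear Optimal Control Problems," ORC 69-15, Operations Research Center, University of California, Berkeley, (1969).

[11] Kelley, J.E., "The Cutting-Plane Method for Solving Convex Programs," J. Soc. Indust. Appl. Math., Vol. 8, (1960).

[12] Lancien, G. and M. Raja, "Nonlinear Aspects of Super Weakly Compact Sets," Ann. Inst. Fourier, Vol. 72, (2022).

[13] Levitin, E.S. and B.T. Polyak, "Constrained Minimization Methods," U.S.S.R. Computational Mathematics and Mathematical Physics, Vol. 6, No. 5, (1966).

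[14] Pisier, G., "Martingales with Values in Uniformly Convex Spaces," Israel J. Math., Vol. 20, (1975).

[15] Raja, M., "Finitely Dentable Functions, Operators and Sets," J. Convex Anal., Vol. 15, (2008).

[16] Topkis, D.M., "Cutting-Plane Methods without Nested Constraint Sets," Operations Research, Vol. 18, (1970).

[17] Troyanski, S.L., "On Locally Uniformly Convex and Differentiable Norms in Certain Non-Separable Banach Spaces," Studia Math., Vol. 37, (1971).

[18] Zhou, S., S. Gupta and M. Udell, "Limited Memory Kelley's Method Converges for Composite Convex and Submodular Objectives," arXiv:1807.07531, (2018).
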